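# Gradient descent and the regularization path separate only by oscillating together

Claude

*Autonomous unpublished manuscript*

## Abstract

When a convex risk has no minimizer, both gradient descent and the $\ell_2$ regularization path go to infinity. Ji, Dudík, Schapire and Telgarsky (2020) proved for linear classifiers that if one path converges in direction, then so does the other, with the same limit. They also built a loss for which neither converges. We ask what remains of their theorem when the paths only *almost* converge.

Let $D_{\rm gd}$ and $D_{\rm reg}$ be the diameters of the two sets of limit directions, and let $D$ be the diameter of their union. We prove that $D\le 8(D_{\rm gd}D_{\rm reg})^{1/4}$ for general convex objectives. This is tight up to constants over the whole range of the two diameters, already for smooth losses on finite linearly separable data. If only $D_{\rm reg}\le\epsilon$ is known, the worst case of $D$ passes through four regimes as the dimension grows: $\epsilon$, $\epsilon^{1/2}$, $\epsilon^{2/5}$ and $\epsilon^{1/3}$.

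## 1 Introduction

A common way to describe the implicit bias of gradient descent is to compare it with explicit regularization. For exponentially-tailed losses on separable data, both lead to the maximum-margin direction (Rosset et al., 2004; Soudry et al., 2018). Ji et al. (2020) showed that the agreement extends to other convex decreasing losses, provided that one of the two paths has a limit direction.

This proviso can fail, and their theorem then says nothing. For example, if the regularized solutions eventually stay within a tiny angle of each other, it gives no information about the classifier that gradient descent returns. We therefore ask:

> *If the two paths oscillate only slightly, how far apart can they be?*

One might expect the gap to be comparable to the oscillations. It can be much larger. For small $h>0$ and $\omega=1/(12h)$, consider the following curves in $\mathbb R^4$:
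$$
p(s)=e^s\big(1,\ \sqrt h,\ 6h\cos\omega s,\ 6h\sin\omega s\big),\qquad
q(s)=e^s\big(1-h,\ 0,\ -6h\sin\omega s,\ 6h\cos\omega s\big).
$$
We will construct a separable dataset and a smooth convex loss for which, to any desired accuracy, gradient descent follows $p$ and the regularization path follows $q$. Each direction runs around a circle of radius about $6h$, yet the circles are about $\sqrt h$ apart. Some test point is labeled positive by all late iterates and negative by all weakly regularized solutions.

The cause is the quarter turn between the circles. The regularized solution is always displaced along the sideways velocity of gradient descent, and this correlation sustains the gap. We show that no gap can persist without such a correlation.

### 1.1 Contributions

Let $f:\mathbb R^d\to\mathbb R$ be convex, differentiable and bounded below, with an unattained infimum. The two paths are
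$$
w_{t+1}:=w_t-\eta\nabla f(w_t),\qquad \bar w(B):=\operatorname*{arg\,min}_{\|w\|\le B}f(w).
$$
The initialization is arbitrary, and the step size is assumed to satisfy
$$
f(w_{t+1})-f(w_t)\le-\tfrac\eta2\|\nabla f(w_t)\|^2\quad\text{for all }t.\tag{1}
$$
These assumptions are in force throughout.

Let $\Omega_{\rm gd}$ be the set of accumulation points of $w_t/\|w_t\|$, and $\Omega_{\rm reg}$ that of $\bar w(B)/B$ as $B\to\infty$. Both are nonempty compact subsets of the unit sphere. Using Euclidean distance, define
$$
D_{\rm gd}:=\operatorname{diam}\Omega_{\rm gd},\qquad D_{\rm reg}:=\operatorname{diam}\Omega_{\rm reg},\qquad D:=\operatorname{diam}(\Omega_{\rm gd}\cup\Omega_{\rm reg}).
$$

**Theorem 1 (Coarsening of Theorems 3, 9 and 12).** *It always holds that*
$$
D\le 8\,(D_{\rm gd}D_{\rm reg})^{1/4},
$$
*and this is tight up to constants for all feasible sizes of $D_{\rm gd}$ and $D_{\rm reg}$. As $\epsilon\to0$, the worst case of $D$ subject to $D_{\rm reg}\le\epsilon$ is as follows.*

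| Dimension | Worst case of $D$ |
|---|---|
| $d=2$ | at most $\epsilon$, since $D=D_{\rm reg}$ |
| $3\le d\ll\ln(1/\epsilon)$ | $\epsilon^{1/2+o(1)}$ |
| $\ln(1/\epsilon)\ll d\le\epsilon^{-o(1)}$ | $\epsilon^{2/5+o(1)}$ |
| $d\ge\epsilon^{-2/3}$ | $\Theta(\epsilon^{1/3})$ |

*All lower bounds are attained by empirical risks on linearly separable data.*

The equivalence of Ji et al. (2020) is the case in which one factor of the product vanishes.

Section 2 proves the product inequality, using no structure of $f$ beyond convexity.

Section 3 shows that a single loss on a finite dataset can make the two paths follow any self-similar pair of curves that satisfies natural half-space conditions. Tightness then reduces to finding suitable sine polynomials.

Section 4 treats the dimension, which enters through the length of the gradient-descent path at a coarse scale. Section 5 lists what remains open.

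### 1.2 Related work

The closest work is Ji et al. (2020). They prove that directional convergence passes from gradient descent to the regularization path for general convex functions. They prove the converse for empirical risks, by showing that the limit has a positive margin on the separable part of the data. Our Lemma 5 is a quantitative form of their first argument. Our Lemma 6 adapts their second, perceptron-style argument, with a length taking the place of the margin.

Among comparisons that do not assume directional convergence, Suggala et al. (2018) bound the distance between the paths for strongly convex objectives. Wu et al. (2025) show for all smooth convex objectives that gradient descent from the origin stays within angle $\pi/4$ of a matched regularized solution. Paik et al. (2025) compare penalized objective values along the paths. These bounds do not improve as the oscillations shrink.

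Failures of directional convergence appear in Ryu (2018) and Bolte and Pauwels (2022). The latter build smooth convex functions from prescribed sublevel sets, and Durand-Cartagena and Lemenant (2019) realize certain prescribed curves as convex gradient flows. Section 3 follows this idea, but controls both paths at once and stays within empirical risks of linear classifiers.

Section 4 uses the theory of self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015), which Gupta et al. (2021) applied to gradient descent. It also borrows a binning argument from the study of eluder dimension (Russo and Van Roy, 2013; Liu et al., 2022).

## 2 The two oscillations control the gap

Since the infimum is not attained, $\bar w(B)$ is unique and has norm $B$. We use the following facts about gradient descent.

**Lemma 2** (Ji et al., 2020, Lemma 2). *Under (1), $f(w_t)$ decreases to $\inf f$ and $\|w_t\|\to\infty$. If $f(v)\le f(w_t)$, then $\|w_s-v\|$ is nonincreasing over $0\le s\le t$.*

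Condition (1) also bounds every step length by $\Gamma:=\sqrt{2\eta(f(w_0)-\inf f)}$. The main result of this section is the product inequality.

**Theorem 3.** $D^4\le 4096\,D_{\rm gd}D_{\rm reg}$.

The proof rests on three lemmas, which are proved in Appendix A. The first samples both paths at finitely many radii and passes to a scaling limit.

Given radii $0<r_0<\dots<r_N$, a *skeleton* consists of points $p_k=r_ku_k$ and $q_k=r_k\bar u_k$, with $u_k\in\Omega_{\rm gd}$ and $\bar u_k\in\Omega_{\rm reg}$, such that
$$
\|p_j-v\|\le\|p_i-v\|\qquad\text{for all }i\le j\le k\text{ and }v\in\{p_k,q_k\}.\tag{2}
$$

**Lemma 4.** *A skeleton exists for any radii. Either $u_N\in\Omega_{\rm gd}$ or $\bar u_N\in\Omega_{\rm reg}$ may be prescribed.*

Squaring $\|p_k-q_k\|\le\|p_{k-1}-q_k\|$ gives
$$
\langle p_k-p_{k-1},\bar u_k\rangle\ \ge\ (r_k-r_{k-1})-\frac{(r_k-r_{k-1})^2}{2r_k}.\tag{3}
$$
So gradient descent advances along the current regularized direction almost as fast as its norm grows. A single application of (3) yields the next bound.

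**Lemma 5.** $D^3\le512\,D_{\rm gd}$.

Now sum (3) over many short steps. If the $\bar u_k$ were all equal, the sum would telescope and force gradient descent toward their common value. The error in treating them as equal is the correlation between the oscillation of $\bar u_k$ and the increments of $p_k$. Bounding this correlation gives the following.

**Lemma 6.** *If $D>8D_{\rm reg}$, there is a skeleton with $N\le32/D^2$ and $r_k=1+k/N$ such that*
$$
D^2\le64\,D_{\rm reg}V,\qquad\text{where }V:=\sum_{k=1}^N\|u_k-u_{k-1}\|.
$$

Theorem 3 follows. If $D\le8D_{\rm reg}$, multiply this inequality by Lemma 5. Otherwise, insert $V\le ND_{\rm gd}\le32D_{\rm gd}/D^2$ into Lemma 6.

## 3 Prescribing both paths with linearly separable data

We now take $f$ to be an empirical risk
$$
\mathcal R(w):=\frac1n\sum_{i=1}^n\ell(y_i\langle w,x_i\rangle),\qquad \|x_i\|\le1,\quad y_i\in\{-1,+1\}.
$$
A *separable instance* is a finite linearly separable dataset together with a loss that is convex, $4$-smooth and strictly decreasing to $0$. Its risk does not attain its infimum, and (1) holds for $\eta\le1/4$. Our claims about separable instances hold for every such $\eta$ and every $w_0$.

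At a point of a gradient-flow curve, the velocity is an inward normal of the current sublevel set. At a point of the regularization path, the position is an inward normal. In both cases, all points of lower risk lie in the corresponding half-space. This motivates a definition.

**Definition 7.** Two $C^2$ curves $p,q:\mathbb R\to\mathbb R^d\setminus\{0\}$ are *compatible* if the following hold.

1. For some $T>0$ and all $s$, we have $p(s+T)=e^Tp(s)$ and $q(s+T)=e^Tq(s)$.
2. For all $s$, we have $\langle\dot p(s),p(s)\rangle>0$.
3. For all $s\le t$ and $v\in\{p(t),q(t)\}$,
$$
\langle\dot p(s),v-p(s)\rangle\ge0\qquad\text{and}\qquad\langle q(s),v-q(s)\rangle\ge0.\tag{4}
$$

These conditions suffice for the curves to arise from a learning problem.

**Theorem 8.** *For any compatible $p,q$ in $\mathbb R^d$ and any $\delta>0$, there is a separable instance in $\mathbb R^d$ for which $\Omega_{\rm gd}$ is within Hausdorff distance $\delta$ of $\{p(s)/\|p(s)\|:s\in\mathbb R\}$, and $\Omega_{\rm reg}$ is within Hausdorff distance $\delta$ of $\{q(s)/\|q(s)\|:s\in\mathbb R\}$.*

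The proof is in Appendix B, and the idea is as follows. We discretize one period and turn each half-space in (4) into a data point. Rapidly decreasing multiplicities make a squared hinge loss enforce these half-spaces in order. Summing rescaled copies of the squared hinge then makes the same data points serve in every period.

The resulting loss is within constant factors of a power $z^{-b}$ for $z\ge1$. By contrast, exact polynomial asymptotics of $\ell'$ force directional convergence (Ji et al., 2020, Section 3.1).

### 3.1 How far apart can the two paths be?

Since $D\ge\max\{D_{\rm gd},D_{\rm reg}\}$, Theorem 3 forces each diameter to be at least a constant times the cube of the other. Up to constants, every such pair of diameters occurs with the largest permitted gap.

**Theorem 9.** *There is a universal $c>0$ with the following property. Let $a,b\in(0,1]$ satisfy $a^3\le b$ and $b^3\le a$. Then there are a separable instance and a unit vector $x$ such that*
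$$
ca\le D_{\rm gd}\le a,\qquad cb\le D_{\rm reg}\le b,
$$
*and for all $u\in\Omega_{\rm gd}$ and $\bar u\in\Omega_{\rm reg}$,*
$$
\langle u,x\rangle\ge c(ab)^{1/4},\qquad\langle\bar u,x\rangle\le-c(ab)^{1/4}.
$$
*The dimension is at most $4a/b+8$, and is $4$ if $a\le b$.*

In particular, the two paths eventually disagree forever on the test point $x$. The construction generalizes the introductory example to several frequencies.

**Lemma 10.** *Let $F(\tau)=\sum_{j=1}^mc_j\sin(\omega_j\tau)$, with $c_j>0$ and integers $1\le\omega_j\le W$, satisfy $F(\tau)\ge-\tau/4$ for all $\tau\ge0$. Put*
$$
L:=\Big(\sum_jc_j\omega_j\Big)^{1/2},\qquad Y:=6W\Big(\sum_j\frac{c_j}{\omega_j}\Big)^{1/2},
$$
*and let $0<\theta\le\frac19\min\{L,1/Y\}$. Then there is a separable instance in $\mathbb R^{2m+1}$ with*
$$
\theta^2Y\le D_{\rm gd}\le3\theta^2Y,\qquad 3\theta^2/L\le D_{\rm reg}\le9\theta^2/L.
$$
*There is also such an instance in $\mathbb R^{2m+2}$ for which some unit vector $x$ satisfies $\langle u,x\rangle\ge\theta/4$ on $\Omega_{\rm gd}$ and $\langle\bar u,x\rangle\le-\theta/4$ on $\Omega_{\rm reg}$.*

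Here $L$ is the sideways speed of gradient descent. The condition on $F$ ensures that it never moves away from its own future. A higher speed lets a smaller oscillation of the regularization path sustain the same gap. Theorem 9 follows by taking $F$ to be a multiple of $\sin\tau$ times a Jackson kernel.

## 4 Dependence on the dimension

The dimension in Theorem 9 grows when $D_{\rm gd}$ is much larger than $D_{\rm reg}$. Some growth is necessary, because further inequalities hold in low dimension.

**Theorem 11.** *The following hold, where $C$ is a universal constant.*

1. *If $d=2$ and $D\le1$, then $D=D_{\rm reg}$.*
2. $D^2\le1024\cdot8^d\,D_{\rm reg}$.
3. *If $D_{\rm reg}>0$, then $D^6\le C\,d\,D_{\rm gd}D_{\rm reg}^2\ln(4/D_{\rm reg})$.*

Let $\Delta_d(\epsilon)$ be the supremum of $D$ over all $(f,w_0,\eta)$ in $\mathbb R^d$ with $D_{\rm reg}\le\epsilon$. It measures how well an almost convergent regularization path locates gradient descent.

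**Theorem 12.** *Let $\epsilon\to0$, with $d$ allowed to depend on $\epsilon$.*

1. *$\Delta_2(\epsilon)\le\epsilon$ for all small $\epsilon$.*
2. *If $3\le d=o(\ln(1/\epsilon))$, then $\Delta_d(\epsilon)=\epsilon^{1/2+o(1)}$. For fixed $d\ge3$, it is $\Theta(\sqrt\epsilon)$.*
3. *If $d/\ln(1/\epsilon)\to\infty$ and $d=\epsilon^{-o(1)}$, then $\Delta_d(\epsilon)=\epsilon^{2/5+o(1)}$.*
4. *If $d\ge\epsilon^{-2/3}$, then $\Delta_d(\epsilon)=\Theta(\epsilon^{1/3})$.*

*The same statements hold if the supremum is restricted to separable instances.*

The proofs are in Appendix C. In the plane, a gradient step cannot turn away from the arc spanned by the regularization path.

In higher dimension, we improve the bound on $V$ in Lemma 6. A sequence is *self-contracted* if $\|p_j-p_k\|\le\|p_i-p_k\|$ whenever $i\le j\le k$. By (2), the points $p_k$ of a skeleton have this property.

**Lemma 13.** *A self-contracted sequence $p_0,\dots,p_n$ in $\mathbb R^d$ of diameter at most $1$ satisfies*
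$$
\sum_{k=1}^n\|p_k-p_{k-1}\|\le\min\Big\{4\cdot8^d,\ \sqrt{12(d+1)\,n\log_2(5n^3)}\Big\}.
$$

The first bound uses the mean-width method of Manselli and Pucci (1991). We add the Rogers–Shephard inequality to obtain a singly exponential constant, which places the transition at $d\approx\ln(1/\epsilon)$.

The second bound explains the exponent $2/5$. When $D_{\rm gd}\approx D$, the skeleton splits into about $1/D$ blocks, each with about $1/D$ steps and diameter about $D$. Up to factors of $d$ and logarithms, this gives $V\lesssim D^{-1/2}$, and Lemma 6 becomes $D^{5/2}\lesssim D_{\rm reg}$. For the matching example, we apply Lemma 10 to a Weierstrass-type sum. It produces nearly Brownian roughness from logarithmically many frequencies.

## 5 Concluding remarks and open problems

The agreement between gradient descent and the regularization path is stable, but only in a Hölder sense. The gap is at most of the order of the fourth root of the product of the two oscillations, and separable data can attain this bound.

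Theorem 12 does not determine the exponent during the two transitions, where $d$ is proportional to $\ln(1/\epsilon)$ or equals $\epsilon^{-\kappa}$ with $0<\kappa<2/3$. Theorem 11 shows that the exponent $1/3$ requires $\kappa\ge1/3$. What is the true threshold?

Our examples also use specially built losses and very large multiplicities. For the logistic and exponential losses, all three diameters vanish. How large can the gap be when the number of examples is polynomial in $1/\epsilon$?

## References

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 2015.

E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proceedings of the AMS*, 2019.

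C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 1991.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.

S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

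E. K. Ryu. Cosmic divergence, weak cosmic convergence, and fixed points at infinity. *Journal of Fixed Point Theory and Applications*, 2018.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

A. Suggala, A. Prasad, and P. Ravikumar. Connecting optimization and regularization paths. In *NeurIPS*, 2018.

J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. In *ICML*, 2025.

## Appendix A. Omitted proofs from Section 2

**Proof (of Lemma 4).** We choose a sequence of scales $\lambda\to\infty$, each with a time $t_N$ satisfying
$$
\lambda r_N-\Gamma\le\|w_{t_N}\|\le\lambda r_N.
$$

- To prescribe $u_N$, take times along which $w_t/\|w_t\|\to u_N$, and put $\lambda=\|w_{t_N}\|/r_N$.
- To prescribe $\bar u_N$, take scales along which $\bar w(\lambda r_N)/(\lambda r_N)\to\bar u_N$, and let $t_N$ be the last time with $\|w_t\|\le\lambda r_N$.

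For $k<N$, let $t_k$ be the last time $t\le t_N$ with $\|w_t\|\le\lambda r_k$. For large $\lambda$ these times exist, are ordered, and satisfy $\|w_{t_k}\|\ge\lambda r_k-\Gamma$. In particular they tend to infinity.

Both $v=w_{t_k}$ and $v=\bar w(\lambda r_k)$ satisfy $f(v)\le f(w_{t_k})$. Lemma 2 gives $\|w_{t_j}-v\|\le\|w_{t_i}-v\|$ for $i\le j\le k$. Divide by $\lambda$ and pass to a subsequence along which all the rescaled points converge. ∎

Below we repeatedly use $\langle u,u'\rangle=1-\|u-u'\|^2/2$ for unit vectors.

**Proof (of Lemma 5).** Let $\bar u\in\Omega_{\rm reg}$ have distance $\sigma>0$ from $\Omega_{\rm gd}$, and put $h=\sigma^2/8\le1/2$. Take a skeleton with $r_0=1-h$, $r_1=1$ and $\bar u_1=\bar u$. Then $\|u_1-\bar u\|\ge\sigma$ and $\|u_0-\bar u\|\le\sigma+D_{\rm gd}$, so (3) gives
$$
1-\frac{\sigma^2}2-(1-h)\Big(1-\frac{(\sigma+D_{\rm gd})^2}2\Big)\ge h-\frac{h^2}2.
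$$
It follows that
$$
\tfrac7{64}\sigma^4=h\sigma^2-h^2\le2\sigma D_{\rm gd}+D_{\rm gd}^2.
$$
If $\sigma\ge D_{\rm gd}$, this yields $\sigma^3\le28D_{\rm gd}$. Otherwise the same bound follows from $D_{\rm gd}^3\le4D_{\rm gd}$.

Thus every point of $\Omega_{\rm reg}$ is within $(28D_{\rm gd})^{1/3}$ of $\Omega_{\rm gd}$, and
$$
D\le D_{\rm gd}+2(28D_{\rm gd})^{1/3}\le8D_{\rm gd}^{1/3}.\qquad∎
$$

**Proof (of Lemma 6).** Fix $\bar u\in\Omega_{\rm reg}$ and let $\theta:=\max_{u\in\Omega_{\rm gd}}\|u-\bar u\|\le2$. Since $D\le2\max\{\theta,D_{\rm reg}\}$, the hypothesis gives $\theta\ge D/2>4D_{\rm reg}$.

Let $N=\lceil4/\theta^2\rceil\le32/D^2$. Take a skeleton with $r_k=1+k/N$ and $\|u_N-\bar u\|=\theta$. Summing (3) gives
$$
\sum_{k=1}^N\langle p_k-p_{k-1},\bar u_k\rangle\ge1-\frac1{2N}.
$$
By the definition of $\theta$,
$$
\langle p_N-p_0,\bar u\rangle=2\langle u_N,\bar u\rangle-\langle u_0,\bar u\rangle\le1-\theta^2/2.
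$$
Subtracting, we obtain
$$
\frac{\theta^2}2-\frac1{2N}\le\sum_{k=1}^N\langle p_k-p_{k-1},\bar u_k-\bar u\rangle.\tag{5}
$$

Write $p_k-p_{k-1}=u_k/N+r_{k-1}(u_k-u_{k-1})$. Since $\langle\bar u,\bar u_k-\bar u\rangle\le0$, we have
$$
\langle u_k,\bar u_k-\bar u\rangle\le\langle u_k-\bar u,\bar u_k-\bar u\rangle\le\theta D_{\rm reg}\le\theta^2/4.
$$
The right side of (5) is therefore at most $\theta^2/4+2D_{\rm reg}V$, while the left side is at least $3\theta^2/8$. Hence $D^2\le4\theta^2\le64D_{\rm reg}V$. ∎

## Appendix B. Omitted proofs from Section 3

**Proof (of Theorem 8).** Define
$$
z(s):=\frac{\dot p(s)}{\langle\dot p(s),p(s)\rangle},\qquad \tilde z(s):=\frac{q(s)}{\|q(s)\|^2}.
$$
Both are multiplied by $e^{-T}$ when $s$ increases by $T$. After multiplying $p$ and $q$ by a common constant, we may assume that $z(s)$ and $\tilde z(s)$ have norm at most $1$ for $s\ge0$.

In this proof, $C$ and $C_0$ denote constants depending only on $p$ and $q$. By periodicity, $p$, $q$ and their first two derivatives have norm at most $Ce^s$. Likewise $\|p(s)\|,\|q(s)\|\ge e^s/C$ and $\|z(s)\|,\|\tilde z(s)\|\le Ce^{-s}$.

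Let $N$ be a large integer, $h=T/N$ and $s_k=kh$. A subscript $k$ denotes evaluation at $s_k$. Condition (4) gives
$$
\langle z_j,v\rangle\ge1\quad\text{and}\quad\langle\tilde z_j,v\rangle\ge1\qquad\text{for }j\le k,\ v\in\{p_k,q_k\}.\tag{6}
$$

*The instance.* Let $M\ge2$ be an integer chosen below. For $0\le k<N$, the dataset contains $M^{N-1-k}$ copies each of $z_k$ and $\tilde z_k$, labeled $+1$. By (6), $p_N$ separates it. With $\varphi(z):=\max\{1-z,0\}^2$, define
$$
\ell(z):=\sum_{m\ge0}M^{-mN}\varphi(e^{-mT}z).
$$
This loss is convex and $4$-smooth. Its derivative is negative everywhere, because $e^{-mT}z<1$ for large $m$. For $z\ge1$ it satisfies $\ell(e^Tz)=M^{-N}\ell(z)$, so it is within constant factors of a negative power and tends to $0$.

By periodicity, the empirical risk is a positive multiple of
$$
\Phi(w):=\sum_{k\ge0}M^{-k}\big[\varphi(\langle z_k,w\rangle)+\varphi(\langle\tilde z_k,w\rangle)\big].
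$$
At $v\in\{p_k,q_k\}$, the terms of index at most $k$ vanish by (6), and the remaining inner products are bounded in absolute value by $C$. Thus
$$
\Phi(p_k),\ \Phi(q_k)\le\tau_k:=C_0M^{-k-1}.\tag{7}
$$
Choose $M\ge C_0/h^2$. Looking only at the $k$-th term of $\Phi$ then gives
$$
\Phi(w)\le\tau_k\quad\Longrightarrow\quad\langle z_k,w\rangle\ge1-h\ \text{ and }\ \langle\tilde z_k,w\rangle\ge1-h.\tag{8}
$$

*The regularization path.* The norms $\|q_k\|$ are nondecreasing by (4), and they tend to infinity. If $\|q_k\|\le B\le\|q_{k+1}\|$, then $\Phi(\bar w(B))\le\tau_k$ by (7). So (8) gives
$$
\Big\langle\frac{q_k}{\|q_k\|},\frac{\bar w(B)}B\Big\rangle\ge(1-h)\frac{\|q_k\|}{\|q_{k+1}\|}\ge1-Ch.\tag{9}
$$

*Gradient descent.* Let $t_k$ be the first time with $\Phi(w_t)\le\tau_k$. These times are finite by Lemma 2. They are nondecreasing, and they tend to infinity because $\Phi>0$.

For $t<t_{k+1}$ we have $\Phi(w_t)>\Phi(p_{k+1})$. Lemma 2 and the bound on one step give
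$$
\|w_t-p_{k+1}\|\le\|w_{t_k}-p_{k+1}\|+\Gamma\qquad\text{for }t_k\le t\le t_{k+1}.\tag{10}
$$

Put $E_k:=e^{-s_k}\|w_{t_k}-p_k\|$. By (8),
$$
\langle\dot p_k,w_{t_k}-p_k\rangle\ge-h\langle\dot p_k,p_k\rangle\ge-Che^{2s_k}.
$$
Also $\|p_{k+1}-p_k-h\dot p_k\|\le Ch^2e^{s_k}$. Expanding the square and using $E_k\le1+E_k^2$, we get
$$
e^{-2s_k}\|w_{t_k}-p_{k+1}\|^2\le(1+Ch^2)E_k^2+Ch^2.\tag{11}
$$
Combine (10) and (11) using $(x+y)^2\le(1+h/2)x^2+(1+2/h)y^2$. For small $h$, this gives
$$
E_{k+1}^2\le e^{-h}E_k^2+Ch^2+(1+2/h)\Gamma^2e^{-2s_k}.
$$
The last term tends to $0$ as $k\to\infty$, so $\limsup_kE_k^2\le Ch$. By (10) and (11) again, for all large $k$,
$$
\|w_t-p_{k+1}\|\le C\sqrt h\,\|p_{k+1}\|\qquad\text{for }t_k\le t\le t_{k+1}.\tag{12}
$$

The intervals in (9) and (12) are nonempty, and they cover all large $B$ and $t$. The directions of $p_k$ and $q_k$ are periodic in $k$, and form $Ch$-nets of the direction sets of the two curves. Both Hausdorff distances are therefore at most $C\sqrt h$, which is below $\delta$ for large $N$. ∎

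### B.1 Omitted proofs from Section 3.1

**Proof (of Lemma 10).** Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and define
$$
\xi(\tau):=6W\Big(\sqrt{c_j/\omega_j}\;e^{i\omega_j\tau/(6W)}\Big)_{j=1}^m,\qquad\zeta(\tau):=\frac3{L^2}\,\xi'(\tau),\qquad X:=\frac3L.
$$
For all $\tau$, we have $\xi\perp\xi'$ and
$$
\|\xi\|=Y,\qquad\|\xi'\|=L\le Y/6,\qquad\|\zeta\|=X,\qquad\|\zeta'\|\le X/6.
$$
Put $h=\theta^2$. The assumption on $\theta$ gives
$$
hX^2\le\tfrac19,\qquad hXY\le\tfrac1{27},\qquad hY^2\le\tfrac1{81},\qquad h\le\tfrac1{486}.
$$

For $\sigma\in\{0,\theta\}$, consider the curves
$$
p(s):=e^s\big(1,\ \sigma,\ h\xi(s/h)\big),\qquad q(s):=e^s\big(1-h,\ 0,\ h\zeta(s/h)\big).
$$
They satisfy the first condition of Definition 7 with $T=12\pi Wh$. A shift of $s$ acts on both curves by the same rotation and scaling, so it suffices to check the other conditions at $s=0$.

Let $P:=\|p(0)\|^2\in[1,1+2h]$ and $Q:=\|q(0)\|^2\in[1-2h,1]$. Since $\dot p(0)=p(0)+(0,0,\xi'(0))$, we have $\langle\dot p(0),p(0)\rangle=P>0$.

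Fix $t\ge0$, and put $\tau=t/h$ and $\mu=\min\{\tau,1/h\}$. Then $1-e^{-t}\ge h\mu/2$. The bounds on norms and speeds give
$$
\|\xi(\tau)-\xi(0)\|^2\le Y^2\mu,\qquad\|\zeta(\tau)-\zeta(0)\|^2\le X^2\mu.
$$
Moreover,
$$
\begin{aligned}
\langle\xi'(0),\xi(\tau)\rangle&=6W\,F\big(\tau/(6W)\big)\ge\max\{-\tau/4,\,-LY\}\ge-\mu/4,\\
\langle\xi'(0),\zeta(\tau)\rangle&\ge\max\{3-\tau/2,\,-3\}\ge3-\mu/2.
\end{aligned}
$$
The four inequalities in (4) now follow:
$$
\begin{aligned}
e^{-t}\langle\dot p(0),p(t)-p(0)\rangle&=(1-e^{-t})P-\tfrac{h^2}2\|\xi(\tau)-\xi(0)\|^2+h\langle\xi'(0),\xi(\tau)\rangle\\
&\ge h\mu\big(\tfrac12-\tfrac1{162}-\tfrac14\big)\ge0,\\[4pt]
e^{-t}\langle\dot p(0),q(t)-p(0)\rangle&=(1-e^{-t})P+(1-h-P)+h^2\langle\xi(0),\zeta(\tau)\rangle+h\langle\xi'(0),\zeta(\tau)\rangle\\
&\ge h\big(\tfrac\mu2-2-\tfrac1{81}-\tfrac1{27}+3-\tfrac\mu2\big)\ge0,\\[4pt]
\langle q(0),p(t)-q(0)\rangle&\ge1-h-\tfrac h{27}-(1-h)^2-\tfrac h9\ge0,\\[4pt]
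e^{-t}\langle q(0),q(t)-q(0)\rangle&=(1-e^{-t})Q-\tfrac{h^2}2\|\zeta(\tau)-\zeta(0)\|^2\ge h\mu\big(\tfrac Q2-\tfrac1{18}\big)\ge0.
\end{aligned}
$$
So $p$ and $q$ are compatible.

Since $\xi$ has mean zero over a period, its range has diameter between $\sqrt2Y$ and $2Y$. The same holds for $\zeta$ with $X$ in place of $Y$. Hence the direction sets of $p$ and $q$ have diameters in $[1.4hY,\,2.1hY]$ and $[1.4hX,\,2.1hX]$ respectively.

If $\sigma=0$, we delete the second coordinate and obtain curves in $\mathbb R^{2m+1}$. If $\sigma=\theta$, let $x$ be the unit vector along $(-\theta/2,1,0)$. Its inner product is at least $0.4\theta$ with every direction of $p$, and at most $-0.4\theta$ with every direction of $q$. In both cases, Theorem 8 with a small enough $\delta$ completes the proof. ∎

**Proof (of Theorem 9).** Let $L=\frac12\sqrt{a/b}$, and let $n$ be the least odd integer with $n\ge4L^2$. Define
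$$
J(\tau):=\Big(\frac{\sin(n\tau/2)}{\sin(\tau/2)}\Big)^4=\sum_{|j|\le2n-2}g_je^{ij\tau},\qquad F(\tau):=\frac{L^2}{n^4}J(\tau)\sin\tau.
$$
The sequence $(g_j)$ is the fourfold convolution of the indicator of a centered interval, so it is symmetric and unimodal. Therefore $F(\tau)=\sum_{j=1}^{2n-1}c_j\sin j\tau$ with
$$
c_j=L^2n^{-4}(g_{j-1}-g_{j+1})\ge0.
$$
We discard any zero terms and take $W=2n$.

On $[0,\pi]$ we have $F\ge0$. Since $|\sin\tau|\le2|\sin(\tau/2)|$, we also have $|F|\le2L^2/n\le1/2$ everywhere. Hence $F(\tau)\ge-\tau/4$ for $\tau\ge0$.

Next, $\sum_jjc_j=F'(0)=L^2$, and
$$
\sum_j\frac{c_j}j=\frac1\pi\int_0^\pi(\pi-\tau)F(\tau)\,d\tau\le\frac{L^2}{n^4}\int_0^\infty\tau\min\{n,\pi/\tau\}^4\,d\tau=\frac{\pi^2L^2}{n^2}.
$$
Thus $6L\le Y\le12\pi L$.

Take $\theta=(ab)^{1/4}/200$. The assumption $b^3\le a$ gives $\theta\le L/9$, and $a^3\le b$ gives $\theta\le1/(9Y)$. Lemma 10 now yields all the claimed bounds in dimension at most $4n\le4a/b+8$. If $a\le b$, then $n=1$. ∎

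## Appendix C. Omitted proofs from Section 4

**Proof (of Lemma 13).** *First bound.* Squaring the defining inequality gives
$$
\langle p_j-p_i,p_k-p_i\rangle\ge\tfrac12\|p_j-p_i\|^2\qquad\text{for }i\le j\le k.\tag{13}
$$
Fix $i$ with $p_{i+1}\ne p_i$. Let $\mathcal C$ be the cone generated by $\{p_k-p_i:k>i\}$, and let $\mathcal C^*$ be its dual cone. By (13), $\mathcal C\subseteq\mathcal C^*$.

Let $\mathbb B$ be the unit ball and $K:=\mathcal C^*\cap\mathbb B$. Projection onto $\mathcal C^*$ writes any vector as $x_1-x_2$, with $x_1\in\mathcal C^*$ and $x_2\in\mathcal C$ orthogonal. Hence $\mathbb B\subseteq K-K$. The inequality of Rogers and Shephard (1957) states that $\operatorname{vol}(K-K)\le\binom{2d}d\operatorname{vol}(K)$ for every convex body $K\subset\mathbb R^d$. So $\operatorname{vol}(K)\ge4^{-d}\operatorname{vol}(\mathbb B)$.

Let $e$ be the unit vector along $p_{i+1}-p_i$. The set $(K+e)/2$ lies in $\mathbb B$ and has at least an $8^{-d}$ fraction of its volume. By (13), every $g$ in this set satisfies
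$$
\langle g,p_k-p_i\rangle\ge\tfrac14\|p_{i+1}-p_i\|\qquad\text{for all }k>i.
$$

Now let $g$ be uniform on $\mathbb B$, and put $m_i:=\min_{k\ge i}\langle g,p_k\rangle$. This sequence is nondecreasing, and $m_n-m_0\le1$. We have just shown that
$$
\mathbb E[m_{i+1}-m_i]\ge8^{-d}\|p_{i+1}-p_i\|/4.
$$
Summing over $i$ proves the first bound.

*Second bound.* For $1\le j,k\le n$, let
$$
G_{jk}:=\|p_{j-1}-p_k\|^2-\|p_j-p_k\|^2.
$$
Each row is an affine function of $p_k$, so $G$ has rank at most $d+1$. All entries lie in $[-1,1]$, and $G_{kk}=\|p_k-p_{k-1}\|^2$. For each $k$, the entries $G_{jk}$ with $j\le k$ are nonnegative, and their sum telescopes to at most $1$.

Fix $x\in[1/n,1]$. Distribute the indices $k$ with $G_{kk}\ge x^2$, in increasing order, among $\lceil2/x^2\rceil\le3/x^2$ bins. By the pigeonhole principle, each $k$ can be placed in a bin whose earlier members $j$ satisfy $\sum_jG_{jk}\le x^2/2$.

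Consider a bin with $m$ members. To each of its subsets, associate the sum of the corresponding rows of $G$. For two different subsets, let $k$ be the largest index in their symmetric difference. The two sums then differ by at least $x^2/2$ in coordinate $k$.

We thus have $2^m$ points that are $x^2/2$-separated in $\ell_\infty$, have $\ell_\infty$ norm at most $n$, and lie in a space of dimension at most $d+1$. Comparing volumes in that space gives
$$
2^m\le(1+4n/x^2)^{d+1}\le(5n^3)^{d+1}.
$$

With $E:=3(d+1)\log_2(5n^3)$, the number of steps of length at least $x$ is therefore at most $\min\{n,E/x^2\}$. This bound is trivial for $x<1/n$ and for $x>1$. Integrating it over $x>0$ bounds the total length by $2\sqrt{nE}$. ∎

**Proof (of Theorem 11).** *Part 1.* Since $D\le1$, both limit sets lie in an arc of angle at most $\pi/3$. Use a continuous polar angle near this arc. Let $\psi_t$ be the angle of $w_t$, let $\psi_+$ be the largest angle in $\Omega_{\rm reg}$, and fix $\delta>0$.

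Suppose that $t$ is large and $\psi_t>\psi_++\delta$. Every $\bar w(B)$ with $B\ge\|w_t\|$ then lies strictly clockwise from $w_t$, at an angle below $0.4\pi$, and satisfies $f(\bar w(B))\le f(w_t)$.

The quantity $\langle\bar w(B)-w_t,w_t\rangle$ is nonpositive at $B=\|w_t\|$ and positive for large $B$. So some convex combination $v$ of two such points has $v-w_t$ nonzero, orthogonal to $w_t$, and pointing clockwise. By convexity,
$$
\langle w_{t+1}-w_t,v-w_t\rangle\ge\eta\big(f(w_t)-f(v)\big)\ge0.
$$
Hence $\psi_{t+1}\le\psi_t$.

Since the steps are bounded and $\|w_t\|\to\infty$, we also have $\psi_{t+1}-\psi_t\to0$. If $\psi_t\le\psi_++\delta$ infinitely often, it follows that $\limsup_t\psi_t\le\psi_++\delta$. Otherwise $\psi_t$ is eventually monotone, and converges to a limit above $\psi_+$. That would give $D_{\rm gd}=0<D$, contradicting Theorem 3.

Let $\delta\to0$ and repeat the argument at the other endpoint. This shows that $\Omega_{\rm gd}$ lies in the arc spanned by $\Omega_{\rm reg}$, so $D=D_{\rm reg}$.

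*Parts 2 and 3.* If $D\le8D_{\rm reg}$, then $D^2\le16D_{\rm reg}$. This gives part 2, and multiplying by Theorem 3 gives part 3.

Otherwise, take the skeleton of Lemma 6. Projection onto the unit ball is nonexpansive, so
$$
V\le\sum_k\|p_k-p_{k-1}\|.
$$
The sequence $(p_k)$ has diameter at most $4$. Lemma 13 gives $V\le16\cdot8^d$, which proves part 2.

For part 3, note that $ND_{\rm gd}\le32/D\le4/D_{\rm reg}$. We claim that
$$
V^2\le C\,d\,ND_{\rm gd}\ln(4/D_{\rm reg}).\tag{14}
$$
If $ND_{\rm gd}\le1$, this follows from $V\le ND_{\rm gd}$. Otherwise, split the skeleton into at most $3/D_{\rm gd}$ consecutive blocks, each of at most $n:=\lceil ND_{\rm gd}\rceil\le2ND_{\rm gd}$ steps. Each block has diameter at most $n/N+2D_{\rm gd}\le4D_{\rm gd}$. Applying the second bound of Lemma 13 to each block proves (14).

Finally, insert (14) and $N\le32/D^2$ into $D^4\le64^2D_{\rm reg}^2V^2$. ∎

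**Proof (of Theorem 12).** *Upper bounds.* Suppose $D_{\rm reg}\le\epsilon$. Since $D_{\rm gd}\le D$, Theorems 3 and 11 give
$$
D^3\le4096\,\epsilon,\qquad D^2\le1024\cdot8^d\epsilon,\qquad D^5\le Cd\,\epsilon^2\ln(4/\epsilon).
$$
These are the upper bounds in parts 4, 2 and 3. The first also gives $D\le1$ for small $\epsilon$, so part 1 follows from Theorem 11(1).

For the lower bounds, note that padding the data with zero coordinates leaves all three diameters unchanged. It therefore suffices to construct instances of dimension at most $d$.

*Part 2.* Apply Lemma 10 in $\mathbb R^3$ with $F(\tau)=\frac14\sin\tau$, $\theta=\sqrt{\epsilon/18}$ and $W=1/(27\theta)$. Then $L=1/2$ and $Y=3W=1/(9\theta)$. For small $\epsilon$, we obtain $D_{\rm reg}\le\epsilon$ and $D\ge D_{\rm gd}\ge\theta/9$.

*Part 4.* Apply Theorem 9 with $a=\epsilon^{1/3}/8$ and $b=\epsilon$. For small $\epsilon$, the dimension is at most $\epsilon^{-2/3}$, and $D\ge2c(ab)^{1/4}\ge c\,\epsilon^{1/3}$.

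*Part 3.* Fix an integer $K\ge16$, and define
$$
S(x):=\sum_{j=1}^{K-1}\Big(1-\frac jK\Big)\frac{\sin jx}j=\frac12\Big(\int_0^x\frac{\sin^2(Ky/2)}{K\sin^2(y/2)}\,dy-x\Big).
$$
The integrand is the Fejér kernel. It is nonnegative, has integral $\pi$ over $[0,\pi]$, and is at least $4K/\pi^2$ on $[0,\pi/K]$. Hence $|S|\le\pi/2$ everywhere, and
$$
2S(x)\ge\min\{4Kx/\pi^2,\ 4/\pi\}-x\qquad\text{for }x\ge0.
$$
In particular, $S\ge0$ on $[0,1]$ and $S\ge1/8$ on $[1/K,1]$.

For an integer $r\ge1$, let
$$
F(\tau):=\frac18\sum_{i=0}^{r-1}16^{-i}S(K^i\tau).
$$
We check that $F(\tau)\ge-\tau/4$. For $\tau\ge1$, this follows from $|F|\le\pi/15<1/4$.

For $0<\tau<1$, choose $i_0\ge0$ with $K^{i_0}\tau\in(1/K,1]$. All terms with $i\le i_0$ are nonnegative, which settles the case $i_0\ge r$. If $i_0<r$, the terms with $i\ge i_0$ sum to at least $\frac18\cdot16^{-i_0}(1/8-\pi/30)>0$. So $F(\tau)\ge0$ in both cases.

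The polynomial $F$ has positive coefficients and at most $rK$ frequencies, all at most $W:=K^r$. Since $S'(0)=(K-1)/2$,
$$
L^2=F'(0)\ge\tfrac12(K/16)^r.
$$
Also $\sum_jc_j/\omega_j\le\frac18\cdot\frac{16}{15}\cdot\frac{\pi^2}6<1$, so $Y\le6K^r$.

Lemma 10 with $\theta=K^{-r}/54$ now gives a separable instance of dimension at most $2rK+2$ with
$$
D\ge K^{-r}/108,\qquad D_{\rm reg}\le(4K^{-5/2})^r.
$$
Take the least $r$ for which the second bound is at most $\epsilon$. The dimension is then $O_K(\ln(1/\epsilon))$, and
$$
D\ge c_K\,\epsilon^{1/(5/2-\log_K4)}
$$
for a constant $c_K>0$. If $d/\ln(1/\epsilon)\to\infty$, this instance fits in $\mathbb R^d$ for every fixed $K$ and all small $\epsilon$. Letting $K\to\infty$ gives $\Delta_d(\epsilon)\ge\epsilon^{2/5+o(1)}$. ∎
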